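# A LOWER COMPLEXITY BOUND FOR NASH EQUILIBRIUM PROBLEMS SATISFYING THE DESCENT CONDITION OF THE RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Von Heusinger and Kanzow proved global convergence of a relaxation method under a descent condition which also makes every stationary point of the regularized Nikaido-Isoda merit function an equilibrium. We show that, in the worst case, this condition allows almost no improvement over exhaustive search. We consider smooth two-player games on a product of two unit balls in $\mathbb R^m$, $m\ge5$, that satisfy the condition for every regularization parameter and whose derivatives are uniformly bounded up to a fixed order $p\ge3$. A randomized algorithm with access to exact derivatives of all orders needs a number of evaluations exponential in $m$ to reach a certain residual that does not depend on $m$. This remains true if the equilibrium is unique and nondegenerate and a global error bound holds, with constants independent of $m$. For fixed $m$, reaching the residual $\varepsilon$ takes at least of the order of $\varepsilon^{-(m-4)/p}$ evaluations. Grid search solves the same games with $O(\varepsilon^{-m/p})$ evaluations and does not use the condition.

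**Key Words:** Nash equilibrium problem; Relaxation method; Regularized Nikaido-Isoda function; Query complexity; Error bound.

## 1 Introduction

Consider a generalized Nash equilibrium problem with a closed convex joint strategy set $X\subseteq\mathbb R^n$ and smooth loss functions $\theta_1,\dots,\theta_N$, where $\theta_\nu$ is convex in the variables $x^\nu$ of player $\nu$. For $\alpha>0$, let
$$\Psi_\alpha(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]-\frac\alpha2\|x-y\|^2 .$$
Denote the maximizer of $\Psi_\alpha(x,\cdot)$ on $X$ by $y_\alpha(x)$ and the maximum by $V_\alpha(x)$. The zeros of $V_\alpha$ in $X$ are the normalized Nash equilibria.

The relaxation method, which goes back to [18, 13], moves from $x$ towards $y_\alpha(x)$. Von Heusinger and Kanzow [10] choose the stepsize by an Armijo-type search on $V_\alpha$. They prove that all accumulation points are equilibria under the following condition [10, Assumption 3.1].

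**Assumption 1.1** *Every $x\in X$ with $x\ne y_\alpha(x)$ satisfies*
$$\sum_{\nu=1}^N\big[\nabla\theta_\nu(x)-\nabla\theta_\nu(y^\nu_\alpha(x),x^{-\nu})\big]^T\big(x-y_\alpha(x)\big)>0. \tag{1}$$

This condition also implies that every stationary point of $V_\alpha$ on $X$ is a global minimum [9], although $V_\alpha$ may be nonconvex. The paper [10] closes by asking for a rate of convergence and for error bounds. We ask how much efficiency Assumption 1.1 can guarantee for any method at all, even when a global error bound is available.

The answer is almost none. We use two-player games in $n=2m\ge10$ variables, with derivative bounds up to a fixed order $p\ge3$, that satisfy Assumption 1.1 for all $\alpha>0$. Algorithms may be randomized and may query all derivatives of the loss functions at any point. We prove two lower bounds.

- For a residual tolerance that does not depend on $n$, at least $2^{n-8}$ queries are necessary.
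- For fixed $m$ and residual tolerance $\varepsilon\to0$, the number of queries grows at least like $\varepsilon^{-(m-4)/p}$.

Grid search over one player's strategies needs $O(\varepsilon^{-m/p})$ queries for these games. The second exponent is therefore optimal up to the additive term $4/p$.

Other structural conditions behave differently. Monotone games can be solved by corrected best responses [14], although the plain best-response dynamics may cycle even under strong monotonicity [8]. The Minty condition, a well-known relaxation of monotonicity, admits a polynomial-time algorithm [3]. Complexity bounds for approximate stationary points of the Nikaido-Isoda merit function are given in [15]. Our result shows that Assumption 1.1 does not convert such bounds into bounds for approximate equilibria.

The closest lower bounds concern Brouwer fixed points. Hirsch, Papadimitriou and Vavasis [11] introduced vector fields that follow a hidden path. Their construction was extended to randomized algorithms in [4] and to the Euclidean norm in [17]. Chen and Teng [6] found the randomized complexity in fixed dimension, and we use their lower bound for strings. These constructions do not provide Assumption 1.1, which in our games requires the length of the field to decrease strictly along every nonconstant trajectory.

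Hidden paths that carry a decreasing function occur in hardness results for local search [12, 7]; see also [1] for polynomials without spurious critical points. A decreasing function, however, normally helps a randomized algorithm. By sampling first and descending from the best sample, Aldous [2] reduces the work to roughly the square root of the size of the search space. Our bound shows that this saving is unavailable here when $m>8$. The main new step is to confine all information about progress along the path to the vicinity of a set of measure zero, and then to hide this set by a random change of variables.

Section 2 translates Assumption 1.1 into a property of a vector field. Section 3 encodes a string by a curve, and Section 4 builds a vector field around that curve. The change of variables is constructed in Section 5. Section 6 contains the lower bound, and Section 7 discusses its scope.

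Regarding notation, norms are Euclidean, derivatives carry the induced multilinear norms, and smooth means $C^\infty$. The *jet* of a function at a point consists of its value and all its derivatives there. For a possibly nonsymmetric matrix $E$, we write $E\succeq\mu I$ if $z^TEz\ge\mu\|z\|^2$ for all $z$. We fix a smooth nondecreasing function $\kappa$ that vanishes exactly on $(-\infty,0]$ and satisfies $\kappa(t)+\kappa(1-t)=1$.

## 2 Properties of a Class of Two-Player Games

Let $B$ be the closed unit ball of $\mathbb R^m$, let $p\ge3$ be an integer, and let $0<\delta\le1/10$. Consider a smooth map $f:\mathbb R^m\to\mathbb R^m$ such that
$$z+f(z)\in B,\qquad \|f^{(j)}(z)\|\le\delta\qquad(z\in B,\ 0\le j\le p). \tag{2}$$
It defines a game with variables $x=(u,v)\in X:=B\times B$ and losses
$$\theta_1(u,v):=\tfrac12\|u-v-f(v)\|^2,\qquad \theta_2(u,v):=\tfrac12\|v-u-f(u)\|^2 .$$
We denote the class of these games by $\mathcal G(m,p,\delta)$. They are a symmetric variant of the imitation games of [16]. Put
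$$F(x):=(F_1(x),F_2(x)):=\big(u-v-f(v),\ v-u-f(u)\big).$$
For $x\in X$, the pair of best responses is $x-F(x)\in X$. Hence the Nash equilibria are the zeros of $F$ in $X$.

**Proposition 2.1** *For all $x\in X$ and $\alpha>0$,*
$$y_\alpha(x)=x-\frac{F(x)}{1+\alpha},\qquad V_\alpha(x)=\frac{\|F(x)\|^2}{2(1+\alpha)},$$
*and the left-hand side of (1) equals $F(x)^TF'(x)F(x)/(1+\alpha)^2$.*

**Proof.** We have
$$\Psi_\alpha(x,y)=\tfrac12\|F(x)\|^2-\tfrac12\|F(x)+y-x\|^2-\tfrac\alpha2\|y-x\|^2.$$
The unconstrained maximizer is $x-F(x)/(1+\alpha)$, which belongs to $X$. This gives the first two formulas. Next, $\nabla\theta_\nu=(F_\nu')^TF_\nu$, the matrix $F_\nu'$ does not depend on $x^\nu$, and $F_\nu(x)-F_\nu(y^\nu,x^{-\nu})=x^\nu-y^\nu$. The left-hand side of (1) is therefore $(x-y_\alpha(x))^TF'(x)(x-y_\alpha(x))$. □

Because of the symmetry of the game, it suffices to test Assumption 1.1 on the diagonal $u=v$.

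**Proposition 2.2** *The following statements hold for every game in $\mathcal G(m,p,\delta)$.*

*(a) Assumption 1.1 is satisfied for all $\alpha>0$ if*
$$f(z)^Tf'(z)f(z)<0\quad\text{for all } z\in B \text{ with } f(z)\neq0. \tag{3}$$

*(b) If $x=(z+h,z-h)\in X$, then $\|h\|\le\frac12\|F(x)\|$ and $\|f(z)\|\le\|F(x)\|$.*

*(c) If $z\in B$ and $-f'(z)\succeq\varepsilon I$ with $\varepsilon>0$, then $F'(z,z)\succeq\varepsilon I$.*

**Proof.** (a) Write $x=(z+h,z-h)$, so that $\|h\|\le1$. For $|t|\le1$, define
$$\pi(t):=F_1^Tf'(z-th)F_2+F_2^Tf'(z+th)F_1,$$
where $F_1,F_2$ are evaluated at $(z+th,z-th)$. Then
$$F(x)^TF'(x)F(x)=\|F_1(x)-F_2(x)\|^2-\pi(1).$$
Replacing $t$ by $-t$ interchanges $F_1$ and $F_2$, so $\pi$ is even. For $j=0,1,2$, the $j$th derivative with respect to $t$ has norm at most $2.1\|h\|^j$ for $F_1$ and $F_2$, and at most $\delta\|h\|^j$ for $f'(z\pm th)$. The product rule gives $|\pi''|\le18(2.1)^2\delta\|h\|^2\le8\|h\|^2$. Hence $\pi(1)\le\pi(0)+4\|h\|^2$. Moreover,
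$$\|F_1(x)-F_2(x)\|=\|4h+f(z+h)-f(z-h)\|\ge3.8\|h\|. \tag{4}$$
It follows that
$$F(x)^TF'(x)F(x)\ge10\|h\|^2-2f(z)^Tf'(z)f(z).$$
By (3), this is positive unless $h=0$ and $f(z)=0$, in which case $F(x)=0$. Now apply Proposition 2.1.

(b) The first inequality follows from (4). The second follows from $2\|f(z)\|\le\|F_1(x)+F_2(x)\|+2\delta\|h\|$.

(c) At a vector $(a+b,a-b)$, the quadratic form of $F'(z,z)$ equals
$$4\|b\|^2-2a^Tf'(z)a+2b^Tf'(z)b.$$
Since necessarily $\varepsilon\le\delta$, this is at least $2\varepsilon(\|a\|^2+\|b\|^2)$. □

We call $x\in X$ an *$\varepsilon$-solution* if $\|F(x)\|\le\varepsilon$, or equivalently if $V_\alpha(x)\le\varepsilon^2/(2+2\alpha)$.

A *query* at $(u,v)\in\mathbb R^{2m}$ returns the jets of $\theta_1$ and $\theta_2$ at this point. This is the same information as the jets of $f$ at $u$ and $v$. At a point of $X$, it determines $y_\alpha$ and $V_\alpha$ for all $\alpha$. A *randomized algorithm* chooses its queries and its output as measurable functions of a random seed and the previous answers. Only queries are counted.

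The following standard argument is our benchmark.

**Proposition 2.3** *A deterministic algorithm finds an $\varepsilon$-solution of every game in $\mathcal G(m,p,\delta)$ with at most $\big(1+2(\delta/\varepsilon)^{1/p}\big)^m$ queries.*

**Proof.** Put $r:=(\varepsilon/\delta)^{1/p}$. Cover $B$ by at most $(1+2/r)^m$ balls of radius $r$ with centres $z_i\in B$, and query all points $(z_i,z_i)$. On the part of $B$ in the $i$th ball, the Taylor polynomial of degree $p-1$ at $z_i$ differs from $f$ by at most $\varepsilon/6$. By Brouwer's theorem, $f$ has a zero in $B$. Thus one of these polynomials has norm at most $\varepsilon/6$ at some point $z$ of its part of $B$. Any such point satisfies $\|F(z,z)\|=\sqrt2\|f(z)\|\le\varepsilon$. □

## 3 Strings and Curves

Fix an integer $d\ge1$ and a finite alphabet $\Sigma$. A string $a_1\dots a_{M+d}$ with $M\ge1$ is *non-repeating* if its *windows*
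$$A_i:=(a_{i+1},\dots,a_{i+d}),\qquad i=0,\dots,M,$$
are distinct. A *string query* names a word in $\Sigma^d$. The answer says whether the word is a window. If it is, the answer also gives the preceding and the following symbol, or reports that there is none. We use the following result of Chen and Teng [6, Theorem 2.6].

**Theorem 3.1** *For each $d$ there are $c_d\in(0,1]$ and $n_d$ with the following property. If $|\Sigma|\ge n_d$, every randomized algorithm that is given $A_0$ and finds $A_M$ makes at least $c_d|\Sigma|^d$ string queries in expectation on some non-repeating string.*

The bound in [6] is $\frac12\big(l/(2\cdot24^d)\big)^d$ for $|\Sigma|=4l+4$ and large $l$. It holds even for strings obeying an additional parity condition, which we do not need.

From now on, $m\ge d+4$, $k:=\lfloor(m-3)/(d+1)\rfloor$, and $R\ge2$ is a parameter. **All constants depend only on $p$ and $d$.** In particular, they do not depend on $m$, $R$ or the string. The letters $c$ and $C$ denote positive constants that may change from line to line.

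Let $\Sigma$ be a maximal subset of the unit ball of $\mathbb R^k$ with pairwise distances at least $1/R$. Comparing volumes gives $|\Sigma|\ge R^k$.

Since $SO(d+1)$ is connected, there is a smooth path $U:[0,1]\to SO(d+1)$ with
$$U(0)=I,\qquad U(1)(b_0,\dots,b_d)=(b_1,\dots,b_d,(-1)^db_0).$$
We let these matrices act blockwise on $(\mathbb R^k)^{d+1}$. Given a non-repeating string, put $a_0:=a_{M+d+1}:=0$. For $i=0,\dots,M$ and $t\in[i,i+1]$, write $\tau=\kappa(t-i)$ and define
$$\xi(t):=\frac1{\sqrt{d+2}}\Big(\cos2\pi t,\ \sin2\pi t,\ U(\tau)\big((1-\tau)a_i+(-1)^d\tau a_{i+d+1},\,A_i\big),\ 0\Big)\in\mathbb R^{m-1}. \tag{5}$$
The last entry fills any unused coordinates. The pieces agree at the integers, where all derivatives of $\tau$ vanish. Thus $\xi$ is smooth and $\|\xi\|\le1$. Its derivatives up to order $p+2$ are bounded by a constant.

A window can be read off from any point close to this curve. Given $\hat\xi\in\mathbb R^{m-1}$, let $2\pi\vartheta$, with $\vartheta\in[0,1)$, be the polar angle of its first two coordinates. Multiply the next $(d+1)k$ coordinates by $\sqrt{d+2}\,U(\kappa(\vartheta))^{-1}$, and round each of the last $d$ blocks to a nearest symbol. Call the resulting word $D(\hat\xi)$. Ambiguities are resolved by any fixed rule.

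**Lemma 3.2** *There is a constant $c_0>0$ such that the following statements hold for all $s,t\in[\frac12,M+\frac12]$.*

*(a) If $\Delta:=\|\hat\xi-\xi(t)\|\le c_0/R$, then $D(\hat\xi)=A_i$ for an index $i$ with $|i+\vartheta-t|\le C\Delta<\frac12$.*

*(b) $\|\xi(s)-\xi(t)\|\ge c\min\{|s-t|,1/R\}$.*

**Proof.** (a) For small $c_0$, the first two coordinates give an integer $i$ with $|i+\vartheta-t|\le C\Delta<\frac12$. In particular, $0\le i\le M$. Since $\xi$ is Lipschitz continuous, we can decrease $c_0$ so that
$$\|\hat\xi-\xi(i+\vartheta)\|<\frac1{2R\sqrt{d+2}}.$$
The rounding then returns $A_i$.

(b) We may assume that $\|\xi(s)-\xi(t)\|\le c_0/R$. For $\hat\xi=\xi(s)$, we have $\vartheta=s-\lfloor s\rfloor$ and $D(\hat\xi)=A_{\lfloor s\rfloor}$. The windows are distinct, so (a) gives $i=\lfloor s\rfloor$ and $|s-t|\le C\|\xi(s)-\xi(t)\|$. □

We now place the curve on a sphere and attach radial pieces at both ends. Define
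$$\omega(t):=\frac{(1,\xi(t))}{\|(1,\xi(t))\|},\qquad \sigma(t):=\frac12+\int_0^t\kappa(\tau-2)\kappa(M+3-\tau)\,d\tau,\qquad r(t):=t+\frac12-\sigma(t).$$
Both $r$ and $\sigma$ are nondecreasing, and
$$(r(t),\sigma(t))=\begin{cases}(t,\ \frac12),&t\le2,\\ (\frac52,\ t-2),&3\le t\le M+2,\\ (t-M,\ M+\frac12),&t\ge M+3.\end{cases} \tag{6}$$
Finally, put
$$\gamma(t):=r(t)\,\omega(\sigma(t)),\qquad\Gamma(s):=R\,\gamma(s/R),$$
and let $e:=\omega(\frac12)$, $\bar e:=\omega(M+\frac12)$ and $\bar s:=R(M+4)$.

**Lemma 3.3** *There is a constant $L\ge1$ such that the smooth curve $\Gamma:\mathbb R\to\mathbb R^m$ has the following properties.*

*(a) $\|\Gamma^{(j)}\|\le L$ for $1\le j\le p+2$.*

*(b) $\Gamma(s)=se$ for $s\le2$, and $\Gamma(s)=(4R+s-\bar s)\bar e$ for $s\ge\bar s-2$.*

*(c) $\Gamma(s)^T\Gamma'(s)\ge0$ for $s\ge0$.*

*(d) $\|\Gamma(s)-\Gamma(t)\|\ge\min\{|s-t|,1\}/L$ for all $s,t$. In particular, $\|\Gamma'\|\ge1/L$.*

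**Proof.** Statements (a)–(c) follow from the definitions, since $r$ is nondecreasing and $r\in[2,3]$ wherever $\sigma$ is not locally constant. For (d), it suffices to show that $\|\gamma(t)-\gamma(s)\|\ge c\min\{t-s,1/R\}$ for $s<t$.

This is clear if $t\le2$. If $s\le1$ and $t>2$, the distance is at least $1$, because $\gamma(s)=se$, $\|\gamma(t)\|\ge2$ and $e^T\gamma(t)\ge0$. If $s>1$, then $r(s)r(t)\ge1$ and
$$\|\gamma(t)-\gamma(s)\|^2=(r(t)-r(s))^2+r(s)r(t)\,\|\omega(\sigma(t))-\omega(\sigma(s))\|^2 .$$
The increments of $r$ and $\sigma$ add up to $t-s$, so one of them is at least $(t-s)/2$. The claim now follows from Lemma 3.2(b), since the map $\xi\mapsto(1,\xi)/\|(1,\xi)\|$ is bi-Lipschitz on the unit ball with absolute constants. □

We set $\rho:=1/(100L^5)$, enlarging $L$ if necessary so that $6\rho\le c_0$.

## 4 Vector Field and Lyapunov Function

Let $\Omega$ be the set of points of $\mathbb R^m$ at distance less than $3\rho$ from the curve. We first introduce coordinates in this tube.

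**Lemma 4.1** *Every $z\in\Omega$ has a unique representation $z=\Gamma(s)+w$ with $\|w\|<3\rho$ and $w^T\Gamma'(s)=0$. The functions $s(z)$ and $w(z)$ are smooth, their derivatives of orders $1,\dots,p+1$ are bounded by a constant, and*
$$\nabla s=\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2-w^T\Gamma''(s)},\qquad\nabla\|w\|^2=2w. \tag{7}$$
*The denominator is at least $1/(2L^2)$.*

**Proof.** A nearest point on the curve gives a representation. By Lemma 3.3(d), two parameters with $\|z-\Gamma(s)\|<3\rho$ differ by less than $6L\rho$. Between them, $\|z-\Gamma(s)\|\le9L^2\rho$. The second derivative of $s\mapsto\frac12\|z-\Gamma(s)\|^2$ is therefore at least $L^{-2}-9L^3\rho\ge1/(2L^2)$ there. This proves uniqueness. The implicit function theorem gives smoothness and (7), and repeated differentiation of (7) gives the bounds. □

Let $S(t):=\int_0^t\exp(\tau)\kappa(\tau)\,d\tau$. This function vanishes for $t\le0$, increases strictly for $t\geq0$, and satisfies
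$$S''\ge S'\ge S\ge0,\qquad S(3)>4 .$$
Let $t_1\in(0,3)$ solve $S(t_1)=1$. Choose $b\in(0,\frac12]$ such that $|S(t)-1|\le\frac14$ whenever $|t-t_1|\le b$, and put $\eta:=b\rho/8$. Let $\varphi$ be smooth and nondecreasing, with $\varphi(t)=t-1$ for $t\le\frac32$ and $\varphi(t)=1$ for $t\ge3$. On $\Omega$, define
$$q:=\frac{\|w\|^2}{\rho^2}+S\Big(t_1-\frac s\rho\Big)+S\Big(\frac{s-\bar s}\rho\Big),\qquad\Phi:=\varphi(q),\qquad\chi:=\kappa(4-q)\,\kappa(s-1)\,\kappa(\bar s-1-s).$$
The set $\{q\le4\}$ is a compact subset of $\Omega$ on which $\|z\|\le4R+1$. Hence $\Phi$ extends smoothly to $\mathbb R^m$ by the value $1$, and $\chi$ and $\chi\Gamma'(s)$ extend smoothly by $0$. With $\ell(z):=\sqrt{1+\|z\|^2}$, set
$$W:=\exp(\ell-7R)\,\Phi,\qquad H:=\Phi\,\frac z\ell+\nabla\Phi,\qquad G:=H+\chi\Phi\,\Gamma'(s). \tag{8}$$
Then $\nabla W=\exp(\ell-7R)H$. Outside the tube, $-G$ points towards the origin. In the core of the tube, where $\Phi<0$, it leads forward along the curve.

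We have $W\ge-1$ everywhere. On the ball $\|z\|\le6R$, the derivatives of $W$ and $G$ of orders $0,\dots,p$ are bounded by a constant. This follows from Lemma 4.1 and the product and chain rules, which introduce no dependence on $m$ in the norms that we use.

The next result says that $G$ is small only near the end of the curve. Define the convex cylinder
$$K:=\Big\{\Gamma(s)+w\ :\ w^T\bar e=0,\ \|w\|\le\rho^2,\ \frac\rho5\le S'\Big(\frac{s-\bar s}\rho\Big)\le2\rho\Big\}.$$
On $K$, we have $s>\bar s$ and $\chi=0$.

**Lemma 4.2** *If $\|G(z)\|\le\eta$, then $z\in K$. Moreover, $G'\succeq I$ on $K$. The field $G$ has exactly one zero $z_G$, and $\|z-z_G\|\le\|G(z)\|$ for all $z\in K$.*

**Proof.** Suppose that $\|G(z)\|\le\eta$. We distinguish four cases, of which the first three are impossible.

*Case 1: $z\notin\Omega$ or $q\ge3$.* Here $G=z/\ell+\chi\Gamma'$ and $\chi z^T\Gamma'=\chi\Gamma^T\Gamma'\ge0$. Hence $\|G\|\ge\|z\|/\ell$. Points with $\|z\|\le b\rho$ lie in $\Omega$ and satisfy $q\le b^2+\frac54<3$. Therefore $\|z\|>b\rho$, and $\|G\|\ge b\rho/2>\eta$.

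*Case 2: $q<3$ and $s<1$.* Here $z=se+w$, $|s|<1$, $\ell\le2$ and $\chi=0$. With $t:=t_1-s/\rho$,
$$G=\Big(\frac\Phi\ell+\frac{2\varphi'(q)}{\rho^2}\Big)w+\Big(\frac{\Phi s}\ell-\frac{\varphi'(q)S'(t)}\rho\Big)e .$$
The coefficient of $w$ is at least $\frac14$, because $\varphi'(q)=1$ or $\Phi\ge\frac12$. Thus $\|w\|\le4\eta\le\rho/4$ and $S(t)\le q\le S(t)+\frac1{16}$.

If $q>\frac32$, then $S(t)>\frac54$, so $s<-b\rho$, while $\Phi\ge\frac12$. If $q<\frac12$, then $s>b\rho$, while $\Phi\le-\frac12$. In both situations, the coefficient of $e$ is at most $-b\rho/4=-2\eta$. If $\frac12\le q\le\frac32$, then $S'(t)\ge\frac14$, and this coefficient is at most $\frac12-\frac1{4\rho}<-1$. Each possibility contradicts $\|G\|\le\eta$.

In the remaining cases, $q<3$ and $s\ge1$. Put
$$\mu:=\Gamma^T\Gamma'/\ell+\chi\|\Gamma'\|^2.$$
For $2\le s\le\bar s-2$, we have $\chi=1$ and hence $\mu\ge L^{-2}$. For the other values of $s$, the curve is radial, so $\Gamma^T\Gamma'=\|\Gamma\|\ge1$ and $\ell^2\le3\|\Gamma\|^2$. This gives $\mu\ge\frac12$.

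*Case 3: $q<3$ and $1\le s\le\bar s$.* Here $q=\|w\|^2/\rho^2$, and $\nabla\Phi=2\varphi'(q)w/\rho^2$ is orthogonal to $\Gamma'$. Hence $G^T\Gamma'=\Phi\mu$, which gives $|\Phi|\le2L^3\eta\le\frac12$. It follows that $\frac12\le q\le\frac32$ and $\|\nabla\Phi\|=2\sqrt q/\rho\ge1/\rho$. But then $\|G\|\ge1/\rho-L>\eta$.

*Case 4: $q<3$ and $s>\bar s$.* With $t:=(s-\bar s)/\rho$, we have
$$G^T\bar e=\Phi\mu+\varphi'(q)S'(t)/\rho . \tag{9}$$
Thus $\Phi\le2\eta$, and consequently $q<\frac32$. Near $z$, we therefore have
$$G=(q-1)\nabla\ell+\nabla q,\qquad\nabla q=\frac{2w}{\rho^2}+\frac{S'(t)}\rho\,\bar e . \tag{10}$$
This implies $\|\nabla q\|\le2$, so $\|w\|\le\rho^2$ and $S(t)\le S'(t)\le2\rho$. In particular, $q\le\frac12$. Now (9) gives $S'(t)/\rho\ge\frac14-\eta\ge\frac15$. Hence $z\in K$.

At every point of $K$, we have $q\le\frac12$, so (10) holds nearby. Furthermore, $\|\nabla q\|\le3$ and
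$$\nabla^2q=\frac2{\rho^2}(I-\bar e\bar e^T)+\frac{S''(t)}{\rho^2}\bar e\bar e^T\succeq\frac1{5\rho}I\succeq20I .$$
Since $\|\nabla\ell\|\le1$ and $\|\nabla^2\ell\|\le1$, we obtain
$$G'=(q-1)\nabla^2\ell+\nabla\ell\,\nabla q^T+\nabla^2q\succeq I.$$
Finally, $G(z)=z/\ell(z)$ for large $\|z\|$, so $G$ has a zero by Brouwer's theorem. All zeros lie in the convex set $K$, on which $G$ is strongly monotone with modulus $1$. The remaining statements follow. □

The function $W$ is nonincreasing along $-G$, but it does not record the distance travelled along the spherical part of the curve. Strict descent can be obtained by changing $W$ on an arbitrarily small set.

**Lemma 4.3** *The set $Z_\Gamma:=\{z: G(z)\ne0,\ \nabla W(z)^TG(z)=0\}$ is compact, has measure zero, and lies in the ball $\|z\|\le4R+1$. For every open set $O\supseteq Z_\Gamma$, there is a smooth function $\tilde W$ with the following properties.*

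*(a) $\tilde W-W$ has compact support in $O$, and its derivatives of orders $0,\dots,p$ are bounded by $1$.*

*(b) $\nabla\tilde W^TG>0$ wherever $G\ne0$.*

**Proof.** Where $\chi\Phi=0$, we have $H^TG=\|G\|^2$. Elsewhere, $1<s<\bar s-1$ and $\nabla\Phi=2\varphi'(q)w/\rho^2$, so
$$H^TG=\|H\|^2+\chi\Phi^2\,\Gamma^T\Gamma'/\ell\ge\|H\|^2 .$$
Hence $\nabla W^TG\ge0$ everywhere. On $Z_\Gamma$, we must have $\chi\Phi\ne0$ and $H=0$. In particular, $Z_\Gamma$ lies in the stated ball and does not meet $K$. By Lemma 4.2, it equals the closed set $\{\|G\|\ge\eta,\ \nabla W^TG=0\}$, so it is compact.

At $z\in Z_\Gamma$, the equation $H=0$ gives $z=\lambda w$ for some $\lambda\in\mathbb R$. Since $(\lambda-1)w=\Gamma(s)\ne0$, the point $z$ is a multiple of $\Gamma(s)$. Thus $Z_\Gamma$ lies in the image of the smooth map $(t,s)\mapsto t\Gamma(s)$. This image has measure zero because $m\ge3$.

Choose a smooth function $\psi$ that equals $1$ near $Z_\Gamma$ and has compact support in $O\cap\Omega\cap\{G\ne0\}$. Put $\Theta:=\psi\,\Phi\,s$. On $Z_\Gamma$, we have $G=\chi\Phi\Gamma'$ and $\nabla\Phi^T\Gamma'=0$. By (7),
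$$\nabla\Theta^TG=\chi\Phi^2\,\nabla s^T\Gamma'>0\quad\text{on } Z_\Gamma.$$
Therefore $\nabla\Theta^TG>0$ on an open neighbourhood $O'$ of $Z_\Gamma$. On the compact set $\operatorname{supp}\psi\setminus O'$, the function $\nabla W^TG$ is bounded away from zero. Hence $\tilde W:=W+\iota\Theta$ has both properties for all sufficiently small $\iota>0$. □

The function $\tilde W$ reveals the parameter $s$. In contrast, $W$ and $G$ depend only on local information about the string.

**Lemma 4.4** *Given $A_0$ and $z\in\mathbb R^m$, the jets of $W$ and $G$ at $z$ can be determined with at most four string queries. If $z\in K$, one of the queried words is $A_M$.*

**Proof.** Call $\{\Gamma(s): i\le\sigma(s/R)\le i+1\}$ the $i$th arc. By (5) and (6), the answer to the query $A_i$ determines this arc and its parametrization up to a shift of $s$. It determines $s$ itself if $i=0$, and it determines $s-\bar s$ if $i=M$. This is all that (8) requires. Indeed, $S(t_1-s/\rho)=0$ and $\kappa(s-1)=1$ on all arcs except the first. Likewise, $S((s-\bar s)/\rho)=0$ and $\kappa(\bar s-1-s)=1$ on all arcs except the last.

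Query $A_0$. If $z_1>0$, also query $D(\hat\xi)$ for $\hat\xi:=(z_2,\dots,z_m)/z_1$. If this word is a window, query the preceding and following windows as well, when they exist.

We claim that, if $z\in\Omega$, the arcs so obtained contain $\Gamma(s)$ for all $s$ near $s(z)$. For $s(z)\le2R$, the first arc suffices. For $s(z)>2R$, put $t:=\sigma(s(z)/R)$. Then $\Gamma(s(z))$ is a multiple of $(1,\xi(t))$ with first coordinate at least $\sqrt2R$. Consequently, $z_1\ge R$ and
$$\|\hat\xi-\xi(t)\|\le2\|w\|/R\le6\rho/R\le c_0/R.$$
Lemma 3.2(a) gives $D(\hat\xi)=A_i$ with $|i+\vartheta-t|<\frac12$, which proves the claim. If $z\in K$, then $t=M+\frac12$, and hence $i=M$.

Thus $z\in\Omega$ if and only if $z$ is at distance less than $3\rho$ from the known arcs, and in that case these arcs determine the jets. If $z\notin\Omega$, then $\Phi=1$ and $\chi=0$ near $z$. □

## 5 Hiding a Set of Measure Zero

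An algorithm could use the geometry of $G$ to locate $Z_\Gamma$ and read the parameter $s$ there. A single random translation would not prevent this, since one query might reveal it. We therefore use a sequence of translations on decreasing scales, so that each query uncovers at most one of them. Revealing one random component per query is a familiar device in lower bounds for optimization; see [5].

**Lemma 5.1** *Let $Z\subset\mathbb R^m$ be compact and of measure zero, let $J\ge1$ be an integer, and let $0<\beta\le\frac12$. There are a nonrandom open set $O\supseteq Z$ and a random smooth diffeomorphism $T$ of $\mathbb R^m$ with the following properties.*

*(a) $T(z)=z$ whenever $\operatorname{dist}(z,Z)\ge\beta$. The derivatives of $T-\mathrm{id}$ of orders $0,\dots,p+1$ are bounded by $\beta$.*

*(b) Suppose that points $z^1,\dots,z^J$ are chosen successively, each as a measurable function of the jets of $T$ at the earlier points. Then the probability that $T(z^j)\in O$ for some $j$ is at most $\beta$.*

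**Proof.** We may assume that $Z\neq\emptyset$. Let $Z(r)$ be the open $r$-neighbourhood of $Z$. Its volume tends to zero with $r$.

Start with $r_1:=\beta$. Given $r_j$, choose a smooth function $\psi_j$ with values in $[0,1]$ that equals $1$ on $Z(r_j/2)$ and has compact support in $Z(r_j)$. Let $B_j$ be a ball about the origin of radius less than $r_j/4$. Let $h_j$ be uniformly distributed in $B_j$, independently of the earlier choices, and put
$$T_j(z):=z+\psi_j(z)h_j.$$
By shrinking $B_j$, we can make $T_j-\mathrm{id}$ smaller in $C^{p+1}$ than any prescribed tolerance. We use a tolerance so small that any composition of $J$ such maps satisfies the bound in (a). Then choose $0<r_{j+1}<r_j/4$ such that
$$\operatorname{vol}Z(r_{j+1})\le\frac\beta J\operatorname{vol}B_j .$$
Write $T_{[j]}:=T_j\circ\dots\circ T_1$ and $T_{[0]}:=\mathrm{id}$. Set $T:=T_{[J]}$ and $O:=Z(r_{J+1})$. Statement (a) holds, and $T$ is a diffeomorphism because $\|T'-I\|\le\frac12$.

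To prove (b), consider a modified run in which the $j$th point is answered with the jet of $T_{[j]}$. In this run, $y^j:=T_{[j-1]}(z^j)$ depends only on $h_1,\dots,h_{j-1}$. If $y^j\notin Z(r_j/2)$, then $T_j(y^j)\notin Z(r_{j+1})$. Otherwise $T_j(y^j)=y^j+h_j$, and this point belongs to $Z(r_{j+1})$ with conditional probability at most $\beta/J$. With probability at least $1-\beta$, we therefore have
$$T_{[j]}(z^j)\notin Z(r_{j+1})\qquad\text{for all } j.$$
The supports of $\psi_{j+1},\dots,\psi_J$ are compact subsets of $Z(r_{j+1})$. On the above event, it follows that $T=T_{[j]}$ near $z^j$ and that $T(z^j)\notin O$. By induction on $j$, the modified run then coincides with the original one. □

## 6 Main Result and Discussion

Let $\mathcal H(m,p,\delta,\varepsilon)$ consist of the games in $\mathcal G(m,p,\delta)$ with the following three properties.

(H1) Assumption 1.1 holds for every $\alpha>0$.

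(H2) There is exactly one Nash equilibrium $x^*$. It is an interior point of $X$, and $F'(x^*)\succeq\varepsilon I$.

(H3) For all $x\in X$ and $\alpha>0$, we have $\|x-x^*\|\le\frac3\varepsilon\sqrt{2(1+\alpha)V_\alpha(x)}$.

The matrix in (H2) is the one assumed to be positive definite in [10, Theorem 3.2]. Since $X$ is compact, [10, Theorem 4.4] shows that the relaxation method converges to $x^*$ from every starting point in each of these games.

**Theorem 6.1** *For all integers $p\ge3$ and $d\ge1$, there is a number $c_*=c_*(p,d)>0$ with the following property. Let $m\ge d+4$, $0<\delta\le1/10$ and $0<\varepsilon\le c_*\delta$. Suppose that a randomized algorithm, applied to any game in $\mathcal H(m,p,\delta,\varepsilon)$, makes at most $Q\ge1$ queries and returns an $\varepsilon$-solution with probability at least $2/3$. Then*
$$Q\ \ge\ \Big(\frac{c_*\delta}\varepsilon\Big)^{\frac dp\left\lfloor\frac{m-3}{d+1}\right\rfloor}.$$

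**Proof.** We construct a random game for each string, show that it belongs to the class, and then use the algorithm to find the end of the string.

*Step 1: Construction of the games.* Let $R\ge2$; its value is fixed in (13) below. There are finitely many non-repeating strings over $\Sigma$. Let $Z$ be the union of their sets $Z_\Gamma$. Apply Lemma 5.1 with $J:=2Q+1$ and a sufficiently small constant $\beta\le\frac16$. The resulting $O$ and $T$ do not depend on the string.

For each string, fix a function $\tilde W$ as in Lemma 4.3 for this set $O$, and put
$$\hat W(z):=\tilde W(T(z)),\qquad\hat G(z):=T'(z)^{-1}G(T(z)).$$
The only zero of $\hat G$ is $\hat z:=T^{-1}(z_G)$. At all other points,
$$\nabla\hat W^T\hat G=(\nabla\tilde W^TG)\circ T>0. \tag{11}$$
The map $T$ is the identity near every point with $\|z\|\ge5R$, so it maps the ball of radius $6R$ onto itself. Moreover, $\|\hat G'-G'\circ T\|\le C\beta$, and we choose $\beta$ so that $C\beta\le\frac12$. Lemma 4.2 then gives
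$$\|\hat G(z)\|\le\frac\eta2\quad\Longrightarrow\quad T(z)\in K,\quad\hat G'(z)\succeq\tfrac12I,\quad\|z-\hat z\|\le4\|\hat G(z)\|. \tag{12}$$

We next rescale the field so that its length decreases along its own trajectories. Fix a smooth nondecreasing function $\zeta$ with $\zeta(t)=t$ for $t\le\eta^2/8$ that is constant for $t\ge\eta^2/4$. Define
$$P(y):=\Big(\frac{\zeta(\|y\|^2)}{\|y\|^2}\Big)^{1/2}y,\qquad g:=-(3+\hat W)\,P(\hat G),$$
where $P(0):=0$. The map $P$ is smooth and equals the identity near the origin. Also, $3+\hat W\ge1$. On the ball of radius $6R$, the derivatives of $g$ of orders $0,\dots,p$ are bounded by a constant $C_1\ge1$. This constant does not depend on $m$, $R$, $Q$, the string or the realization of $T$. We can therefore set
$$\bar c:=\frac\eta{4C_16^p},\qquad R:=\Big(\frac{\bar c\,\delta}\varepsilon\Big)^{1/p},\qquad\lambda:=\frac\delta{C_1(6R)^p}=\frac{4\varepsilon}\eta,\qquad f(z):=\lambda\,g(6Rz). \tag{13}$$
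We take
$$c_*:=\bar c\,\min\{c_d/24,\ 1/n_d\}^p.$$
Then $\varepsilon\le c_*\delta$ guarantees that $R\ge2$ and $|\Sigma|\ge n_d$.

*Step 2: Verification of (2) and (H1)–(H3).* The derivative bounds in (2) follow from (13). If $\|z\|\le\frac56$, then $\|z+f(z)\|<1$. If $\frac56\le\|z\|\le1$, then $f(z)$ is a negative multiple of $z$ of length at most $\frac1{10}$. Hence (2) holds.

Next, consider
$$\|g\|^2=(3+\hat W)^2\,\zeta(\|\hat G\|^2)$$
at a point other than $\hat z$. Both factors are positive. By (11), the first has a positive derivative in the direction $\hat G$. The derivative of the second in this direction is $2\zeta'(\|\hat G\|^2)\,\hat G^T\hat G'\hat G$. It vanishes if $\|\hat G\|\ge\eta/2$, and otherwise it is nonnegative by (12). Since $g$ is a negative multiple of $\hat G$, we obtain $g^Tg'g<0$. Thus $f$ satisfies (3), and Proposition 2.2(a) gives (H1).

The only zero of $f$ is $z^*:=\hat z/(6R)$, and $\|z^*\|<\frac56$. By Proposition 2.2(b), the only equilibrium is $x^*=(z^*,z^*)$. Furthermore,
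$$-f'(z^*)=6R\lambda\,(3+\hat W(\hat z))\,\hat G'(\hat z)\succeq3R\lambda I\succeq\varepsilon I.$$
Proposition 2.2(c) gives (H2).

Now let $z\in B$ satisfy $\|f(z)\|\le\varepsilon$. Then $\|g(6Rz)\|\le\eta/4$, so $\zeta(\|\hat G(6Rz)\|^2)\le\eta^2/16$. By the choice of $\zeta$, this implies $\|\hat G(6Rz)\|\le\|g(6Rz)\|\le\eta/4$. From (12), we conclude that
$$\|f(z)\|\le\varepsilon\quad\Longrightarrow\quad T(6Rz)\in K\quad\text{and}\quad\|z-z^*\|\le\|f(z)\|/\varepsilon. \tag{14}$$
Since $B$ has diameter $2$, it follows that $\|z-z^*\|\le2\|f(z)\|/\varepsilon$ for all $z\in B$. For $x=(z+h,z-h)\in X$, Proposition 2.2(b) now yields
$$\|x-x^*\|\le\sqrt2\,\big(\|z-z^*\|+\|h\|\big)\le\sqrt2\Big(\frac2\varepsilon+\frac12\Big)\|F(x)\|\le\frac3\varepsilon\|F(x)\|.$$
By Proposition 2.1, this is (H3).

*Step 3: Finding the end of the string.* Given $A_0$ and access to string queries, draw $T$ and simulate the algorithm for at most $Q$ queries. A query at $(u,v)$ requires the jets of $g$ at the two points $z=6Ru$ and $z=6Rv$. For each of them, obtain the jets of $W$ and $G$ at $T(z)$ from Lemma 4.4, and compute the answer with $W$ in place of $\tilde W$. When the algorithm returns $(u,v)$, apply Lemma 4.4 once more, at $T(z)$ with $z=3R(u+v)$. Altogether, this involves at most $J$ points $z$ and at most $4J\le12Q$ string queries.

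Fix the string and the random seed of the algorithm, and consider its run on the true game, defined with $\tilde W$. The functions $\tilde W$ and $G$ do not depend on the realization of $T$. Hence each point $z$ of this run depends on $T$ only through its jets at the earlier points. By Lemma 5.1(b), with probability at least $\frac56$, none of these points is mapped into $O$. Since $\tilde W=W$ near every point outside $O$, the simulation then agrees with the true run.

By Step 2, the true run returns an $\varepsilon$-solution with probability at least $\frac23$ for every realization of $T$. Thus the simulation returns an $\varepsilon$-solution $(u,v)$ of the true game with probability at least $\frac12$. In that case, Proposition 2.2(b) and (14) give $T(3R(u+v))\in K$. By Lemma 4.4, the word $A_M$ is then queried, and it is recognized because no symbol follows it.

Repeating the simulation independently finds $A_M$ with at most $24Q$ string queries in expectation. Theorem 3.1 therefore gives
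$$Q\ge\frac{c_d}{24}|\Sigma|^d\ge\frac{c_d}{24}R^{kd}\ge\Big(\frac{c_*\delta}\varepsilon\Big)^{kd/p}.$$
This is the asserted bound. □

The two extreme choices of $d$ give the results announced in the introduction. In both corollaries, algorithms must succeed with probability at least $2/3$, and we count at least one query.

**Corollary 6.2** *For each $p\ge3$ and $0<\delta\le1/10$, there is an $\varepsilon_0>0$ such that, for every $n=2m\ge10$, finding an $\varepsilon_0$-solution in $\mathcal H(m,p,\delta,\varepsilon_0)$ requires at least $2^{n-8}$ queries in the worst case.*

**Proof.** Apply Theorem 6.1 with $d=1$ and $\varepsilon_0:=16^{-p}c_*(p,1)\delta$. Then use $\lfloor(m-3)/2\rfloor\ge n/4-2$. □

In this corollary, the diameter of $X$, the derivative bounds, the accuracy and the constants in (H2) and (H3) are all independent of the dimension.

**Corollary 6.3** *Fix $m\ge5$ and $p\ge3$. There is a number $c'>0$, depending only on $m$ and $p$, such that the following holds for $0<\delta\le1/10$ and $0<\varepsilon\le c'\delta$. For each of the classes $\mathcal H(m,p,\delta,\varepsilon)$ and $\mathcal G(m,p,\delta)$, the least worst-case number $Q$ of queries needed to find an $\varepsilon$-solution satisfies*
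$$\Big(\frac{c'\delta}\varepsilon\Big)^{(m-4)/p}\le Q\le3^m\Big(\frac\delta\varepsilon\Big)^{m/p}.$$

**Proof.** The first class is contained in the second. Apply Theorem 6.1 with $d=m-4$ to the first, and Proposition 2.3 to the second. □

## 7 Final Remarks

The global convergence theorem of [10] under Assumption 1.1 cannot be supplemented by an efficiency estimate that is subexponential in the dimension and otherwise depends only on the accuracy, the diameter and the derivative bounds. This is true for every stepsize rule and regularization parameter, and for every other method based on evaluating the losses and their derivatives. Adding a global error bound and positive definiteness at the solution does not change the conclusion. Our bounds concern the work needed to get near the solution, and they do not exclude a fast asymptotic rate.

The hard games satisfy (1) with a very small margin, and this is unavoidable. Suppose that a game in $\mathcal G(m,p,\delta)$ satisfies $F^TF'F\ge\mu\|F\|^2$ on $X$ for some $\mu\in(0,1]$. The Hessian of $\frac12\|F\|^2$ has norm at most $5$ there. Hence the feasible step $x\mapsto x-\frac\mu5F(x)$ multiplies $V_\alpha$ by at most $1-\mu^2/5$. Our lower bound also does not apply under the convexity assumption of [10, Section 5], which makes $V_\alpha$ a convex function.

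We have not determined the exact exponent in Corollary 6.3, which lies between $(m-4)/p$ and $m/p$. The results of [6] for Brouwer fixed points suggest the value $(m-1)/p$ for large $m$. It also remains open whether a comparable hardness result holds, in the computational sense, for explicitly given polynomial losses of fixed degree.
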